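# AN IDENTIFIABLE $p$-DIMENSIONAL NORMAL FORM FOR COMPACTLY SUPPORTED MIXTURES OF $p$-VARIATE GAUSSIAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A Gaussian distribution on $\mathbb R^p$ has $p(p+3)/2$ parameters. We ask how many latent variables are needed to represent a mixture of such distributions, when the latent vector has compact range and the means and covariances are $C^1$ functions of it. The answer is $p$. All mixtures over a given compact parameter set are also mixtures over one explicit compact $p$-dimensional family, on which the mixing distribution is unique and depends continuously on the density. If the parameter set has interior points, fewer than $p$ latent variables fail for a generic mixing distribution, even with signed weights. If uniqueness is not required, dimension $p$ can be reached by an arbitrarily small displacement of the mixing distribution. The construction also characterizes the densities of compactly supported Gaussian mixtures by a complete monotonicity condition.

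*AMS subject classifications.* Primary 60E05; secondary 62E10, 45B05.

*Key words and phrases.* Gaussian mixtures, identifiability, latent dimension, balayage, complete monotonicity.

**1. Problem statement.** Bruni and Koch [2] studied densities on $\mathbb R^p$ of the form

$$
f(x)=\int_D N(x;\lambda(y))\,\mu(dy). \tag{1.1}
$$

Here $D\subset\mathbb R^n$ is compact, $\mu$ is a probability measure on $D$, and $N(\cdot;m,\Sigma)$ is the Gaussian density with mean $m$ and covariance $\Sigma>0$. The map $\lambda=(m,\Sigma)$ is of class $C^1$ near $D$. Both $\lambda$ and $\mu$ are unknown, and the latent dimension $n$ is left free. We ask what is gained by increasing $n$.

For fixed $p$, let $\mathcal R_n$ be the set of all densities (1.1) with latent dimension $n$, and let $\mathcal R$ be the union of these sets. Thus $\mathcal R_0$ consists of the Gaussian densities, and $\mathcal R$ of all Gaussian mixtures whose mixing distribution has compact support. Counting parameters gives $\mathcal R_n=\mathcal R$ for $n\ge p(p+3)/2$. We shall prove that

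$$
\mathcal R_0\subsetneq\mathcal R_1\subsetneq\cdots\subsetneq\mathcal R_p=\mathcal R_{p+1}=\cdots=\mathcal R. \tag{1.2}
$$

Moreover, at $n=p$ one explicit $\lambda$ serves all mixtures over a given compact parameter set, and for this $\lambda$ the measure $\mu$ is identifiable.

From the statistical side, the question is whether identifiability can be obtained without giving up any density of the model. Finite Gaussian mixtures are identifiable [16] and general ones are not [15]. The uniqueness theorem stated in [2] for compact $D$ has been disproved by Nguyen and Nguyen [13], and we use none of the results of [2]. Le, Bariletto, Rinaldo and Ho [10] showed that differential equations in the parameter obstruct identifiability. Their results apply to every $C^\infty$ map $\lambda$ on a ball of dimension $n>p$.

The closest earlier result is Theorem 5.1 of [13], which concerns $p=1$. A mixing distribution on a rectangle in the mean–variance plane is replaced there by a unique one on three sides of the rectangle. The method is to run a Brownian motion in the mean while the variance decreases. For general $p$ this operation lowers the dimension by only one, whereas (1.2) requires lowering it by $p(p+1)/2$. We use it as one step of a different construction. The tails are first matched exactly, line by line through the origin, by Gaussian distributions of rank one. This leaves a compactly supported remainder, which has negative values when $p\ge2$. A Brownian sweep then turns the remainder into a positive measure.

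Compactness is the substance of the problem. Without it, one can subtract a small multiple $bI$ from every covariance and write $f$ as a location mixture of $N(\cdot;m,bI)$. The new mixing distribution then has unbounded support and need not be near the old one. We obtain compact support, and in Theorem 3 we move no component by more than a prescribed $\varepsilon$.

From the analytical side, the problem is to describe the range of the integral operator in (1.1). Classical answers exist for scale mixtures [1], [14] and for location mixtures with a fixed variance [5]. We know of no earlier one when both parameters vary over a compact set, even for $p=1$.

Section 2 introduces the $p$-dimensional family and proves three lemmas. Section 3 contains the normal form, the proof that $p$ cannot be lowered, the local version and the description of $\mathcal R$. Section 4 collects complements.

**2. Notation and preliminary results.** Let $\Theta$ be the set of pairs $w=(m,\Sigma)$ with $\Sigma$ positive definite, with the Euclidean distance. For compact $K\subset\Theta$, let $\mathcal P(K)$ be the set of probability measures on $K$, with the weak topology. For a finite signed measure $\nu$ with compact support in $\Theta$, put

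$$
T\nu(x)=\int N(x;w)\,\nu(dw),\qquad
L\nu(\zeta)=\int \exp\{\zeta^Tm+\tfrac12\zeta^T\Sigma\zeta\}\,\nu(dw),\quad \zeta\in\mathbb C^p. \tag{2.1}
$$

Then $L\nu$ is the two-sided Laplace transform of $T\nu$, so each determines the other.

We write $B(x,r)$ for open balls in $\mathbb R^p$, and $B(r)=B(0,r)$. The unit sphere is $\mathbb S$ and its surface measure is $\sigma$ (counting measure if $p=1$). The centered univariate Gaussian density with variance $t$ is $\varphi_t$.

For $R,c>0$ and $0<a<b$, the *cup* $\Gamma=\Gamma(R,a,b,c)$ is the union of the disjoint sets

$$
\begin{aligned}
\Gamma_0&=\{(m,aI):|m|\le R\},\\
\Gamma_1&=\{(Ru,sI):u\in\mathbb S,\ a<s\le b\},\\
\Gamma_2&=\{(Ru,\,bI+tuu^T):u\in\mathbb S,\ 0<t\le c\}.
\end{aligned} \tag{2.2}
$$

It is the one-to-one image of the closed ball of radius 3 in $\mathbb R^p$ under the $C^\infty$ map

$$
\lambda(ru)=\big(R\chi(r)u,\ [a+(b-a)\chi(r-1)]I+c\,\chi(r-2)uu^T\big),\qquad r\ge0,\ u\in\mathbb S. \tag{2.3}
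$$

Here $\chi$ is smooth, equal to 0 on $(-\infty,0]$, strictly increasing on $[0,1]$ and equal to 1 on $[1,\infty)$.

We identify $\Gamma_2$ with $\mathbb S\times(0,c]$. Given a finite signed measure $\alpha$ on this set, let $G_R\alpha$ be the image of $\alpha(du,dt)\varphi_1(z)\,dz$ under $(u,t,z)\mapsto(R+\sqrt t\,z)u$. It is a mixture of Gaussian distributions carried by lines through the origin, and

$$
G_R\alpha*N(\cdot;0,bI)=T\alpha. \tag{2.4}
$$

It has no atom at the origin. For Borel sets $E\subset\mathbb S$ and $J\subset(0,\infty)$,

$$
G_R\alpha\{ru:u\in E,\ r\in J\}
=\int_J\Big[\int_{E\times(0,c]}\varphi_t(r-R)\,d\alpha+\int_{(-E)\times(0,c]}\varphi_t(r+R)\,d\alpha\Big]dr. \tag{2.5}
$$

A function $g$ has *Gaussian decay* if $|g(x)|\le Ce^{-\delta|x|^2}$ for some $C,\delta>0$. For such a continuous $g$, define $q_u(r)=r^{p-1}g(ru)$ and, as in the method of images,

$$
A_u(z)=\sum_{j=0}^\infty(-1)^j\,q_{(-1)^ju}\big((2j+1)R+z\big),\qquad u\in\mathbb S,\ z\ge0. \tag{2.6}
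$$

This function is jointly continuous, and $|A_u(z)|\le C'e^{-\delta z^2/2}$. The series telescopes to give

$$
A_u(z)+A_{-u}(z+2R)=q_u(R+z). \tag{2.7}
$$

We say that $g$ has *property* $\mathrm M(R,c)$ if for every $u$ there is a nonnegative measure $\alpha_u$ on $(0,c]$ with

$$
A_u(z)=\int\varphi_t(z)\,\alpha_u(dt),\qquad z>0. \tag{2.8}
$$

In that case $\alpha_u$ has mass $2\int_0^\infty A_u\,dz$. More generally, its $j$th moment is a constant multiple of $\int_0^\infty z^{2j}A_u\,dz$. Hence the masses are bounded, and $u\mapsto\alpha_u$ is weakly continuous on $[0,c]$ and so measurable.

**LEMMA 1.** *Let $K'\subset\Theta$ be compact, with $\Sigma\le cI$ on $K'$. Let $P$ be a polynomial whose homogeneous part of highest degree is positive on $\mathbb S$; the case $P=1$ is included. For all sufficiently large $R$, every function $g=P\,N(\cdot;w)$ with $w\in K'$ has property $\mathrm M(R,c)$.*

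PROOF. On the line through $u$ we have $N(ru;m,\Sigma)=\kappa\,\varphi_v(r-\beta)$, where

$$
v=(u^T\Sigma^{-1}u)^{-1}\le c,\qquad \beta=v\,u^T\Sigma^{-1}m,\qquad \kappa>0.
$$

Uniformly in $u$ and $w$, the number $\beta$ is bounded and $v$ is bounded away from zero. Changing $u$ to $-u$ preserves $v$ and $\kappa$ and reverses the sign of $\beta$. Thus $q_u(r)=\kappa\,Q_u(r)\varphi_v(r-\beta)$, where $Q_u(r)=r^{p-1}P(ru)$. This polynomial has bounded coefficients and degree $k=p-1+\deg P$. Its leading coefficient $\ell_u=\ell_{-u}$ is positive and bounded away from zero.

Decomposing a Brownian path at its first passage through a level $d>0$ gives

$$
\varphi_v(d+z)=\int_0^v \frac ds\,\varphi_s(d)\,\varphi_{v-s}(z)\,ds,\qquad z\ge0. \tag{2.9}
$$

Regard $\beta$ as a free variable. The operator $\mathcal D=\beta+v\,\partial/\partial\beta$ multiplies $\varphi_v(r-\beta)$ by $r$. Put $d=r-\beta$ and $\xi=d/s$, and apply $Q_u(\mathcal D)$ to (2.9). For $d>1$ we may differentiate under the integral sign, because the derivatives of $\xi\varphi_s(d)$ with respect to $\beta$ are bounded as $s\downarrow0$. We obtain

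$$
q_u(r+z)=\int_0^v h_u(r,s)\,\varphi_{v-s}(z)\,ds,\qquad h_u(r,s)=\kappa\,Q_u(\mathcal D)\big[\xi\varphi_s(d)\big]. \tag{2.10}
$$

Now $\partial_\beta\varphi_s(d)=\xi\varphi_s(d)$ and $\partial_\beta\xi=-1/s$. By induction,

$$
\mathcal D^j[\xi\varphi_s(d)]=(v^j\xi^{j+1}+E_j)\,\varphi_s(d),
$$

where $E_j$ is a polynomial of total degree at most $j$ in $(\xi,1/s)$, with coefficients polynomial in $(\beta,v)$. Since $1/s\le\xi$ and $\xi\ge d/c$, it follows that

$$
h_u(r,s)=\kappa\,\ell_u\,v^k\,\xi^{k+1}\varphi_s(d)\,\big(1+O(1/d)\big), \tag{2.11}
$$

uniformly in $u$, $w$ and $0<s\le v$.

The $j$th term of (2.6) corresponds to $h_j(s)=h_{(-1)^ju}((2j+1)R,s)$ and $d_j=(2j+1)R-(-1)^j\beta$. For large $R$ we have $d_j\ge R/2$ and $R\le d_{j+1}-d_j\le3R$, and the last factor in (2.11) lies in $[1/2,2]$. Therefore $h_j>0$ and

$$
h_{j+1}(s)/h_j(s)\le4\cdot7^{k+1}e^{-R^2/(2c)}\le1/2.
$$

The series $h=\sum(-1)^jh_j$ is thus positive and may be integrated termwise. So (2.8) holds with $\alpha_u(dt)=h(v-t)\,dt$ on $(0,v)$. $\square$

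The next lemma compares values of a solution of the heat equation at a single time.

**LEMMA 2.** *Let $H\ge0$ solve $\partial_sH=\frac12\Delta H$ in $B(x_0,2r)\times(0,\infty)$. Then, with $C$ depending only on $p$, $r$ and $s$,*

$$
H(x_0,s)\le C\int_{B(x_0,r)}H(x,s)\,dx.
$$

PROOF. Adding a constant that later tends to zero, we may assume $H>0$. In flat space, the local estimate of Li and Yau [12, Theorem 1.2] states that

$$
|\nabla\log H|^2-4\,\partial_s\log H\le C_p(r^{-2}+s^{-1})\quad\text{in }B(x_0,r).
$$

Hence $\Delta H\ge-k^2H$ there, with $k^2=C_p(r^{-2}+s^{-1})/2$. The function $H(x,s)\cosh(ky)$ is therefore subharmonic in $(x,y)\in B(x_0,r)\times\mathbb R$. Apply the mean value inequality on the ball with center $(x_0,0)$ and radius $r$. $\square$

**LEMMA 3.** *Let $g$ be a continuous, strictly positive probability density with Gaussian decay and property $\mathrm M(R_0,c)$. Let $0<a<b$. There is $R_1$ such that, for every $R\ge R_1$,*

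$$
g*N(\cdot;0,bI)=T\pi\quad\text{for some }\pi\in\mathcal P(\Gamma(R,a,b,c)).
$$

*The number $R_1$ depends only on $p,a,b,c,R_0$, on a lower bound $\gamma>0$ for $g$ on $B(R_0)$, and on an upper bound $M$ for the masses of the $\alpha_u$.*

PROOF. (i) *Matching the tails.* Let $\alpha(du,dt)=\sigma(du)\alpha_u(dt)$. By (2.5), (2.7) and (2.8),

$$
G_{R_0}\alpha=g(x)\,dx\quad\text{on }\{|x|>R_0\}. \tag{2.12}
$$

(ii) *Enlarging the radius.* Take $R\ge2R_0$. Let $W$ be a real Brownian motion started at $R_0$, and let $\tau$ be its exit time from $(-R,R)$. Then $G_{R_0}\alpha$ is the image of $\alpha\otimes\mathbb P$ under the map $W_tu$.

On $\{\tau<t\}$, the strong Markov property gives

$$
W_tu=(R+\sqrt{t-\tau}\,Z)\,u',\qquad u'=uW_\tau/R=\pm u,
$$

with $Z$ standard normal and independent of $(u,t,\tau,W_\tau)$. On $\{\tau>t\}$ we have $|W_tu|<R$, and $\{\tau=t\}$ is null. Consequently

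$$
G_{R_0}\alpha=G_R\alpha'+G',
$$

where $G'\ge0$ is carried by $B(R)$, and $\alpha'\ge0$ is the image of $\alpha\otimes\mathbb P$, restricted to $\{\tau<t\}$, under $(u',t-\tau)$. The marginal of $\alpha'$ on $\mathbb S$ is at most $2M\sigma$.

Put $\rho=g\,dx-G_R\alpha'$. By (2.12), $\rho=G'$ on $\{|x|>R_0\}$. So $\rho$ is nonnegative there and is carried by $B(R)$. On $\{|x|\le R_0\}$, formula (2.5) gives

$$
G_R\alpha'\le\eta\,|x|^{1-p}dx,\qquad \eta=4M\sup_{0<t\le c}\varphi_t(R-R_0).
$$

Thus

$$
\rho\ge(\gamma-\eta|x|^{1-p})\,1_{B(R_0)}(x)\,dx, \tag{2.13}
$$

and $\eta\to0$ as $R\to\infty$.

(iii) *Sweeping the remainder.* Now let $W$ be a Brownian motion in $\mathbb R^p$ started at $x\in B(R)$, and let $\tau$ be its exit time from $B(R)$. Put $\tau'=\tau\wedge(b-a)$, and let $\omega_x$ be the law of $(W_{\tau'},(b-\tau')I)$. It is carried by $\Gamma_0\cup\Gamma_1$. The strong Markov property gives $T\omega_x=N(\cdot;x,bI)$. With $\pi'=\int\omega_x\,\rho(dx)$, equation (2.4) yields

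$$
g*N(\cdot;0,bI)=T\alpha'+\rho*N(\cdot;0,bI)=T(\alpha'+\pi').
$$

It remains to prove that $\pi'\ge0$. Integration over $\mathbb R^p$ then shows that $\alpha'+\pi'$ has mass one.

Let $\psi\ge0$ be bounded and continuous on $\Theta$. The function

$$
H(x,s)=\mathbb E_x\,\psi\big(W_{\tau\wedge s},\,(a+s-\tau\wedge s)I\big)
$$

is a nonnegative solution of the heat equation in $B(R)\times(0,\infty)$, and $H(x,b-a)=\int\psi\,d\omega_x$. Apply Lemma 2 with $r=R_0/2$ at each point of $B(R_0/2)$. The weight $|x|^{1-p}$ is integrable on that ball and bounded outside it. Hence

$$
\int_{B(R_0)}|x|^{1-p}H(x,b-a)\,dx\le C_1\int_{B(R_0)}H(x,b-a)\,dx,
$$

where $C_1$ depends only on $p$, $R_0$ and $b-a$. In particular it does not depend on $R$ or $\psi$. By (2.13),

$$
\int\psi\,d\pi'\ge(\gamma-C_1\eta)\int_{B(R_0)}H(x,b-a)\,dx.
$$

This is nonnegative once $R$ is so large that $\eta\le\gamma/C_1$. $\square$

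**3. Main results.** We begin with the normal form.

**THEOREM 1.**

(i) *On every cup $\Gamma$, the operator $T$ is one-to-one on finite signed measures. Its inverse is continuous from $T\mathcal P(\Gamma)$, with the sup norm, to $\mathcal P(\Gamma)$.*

(ii) *Let $K\subset\Theta$ be compact. Choose $0<a<b$ and $c$ so that $bI<\Sigma\le(b+c)I$ on $K$. For all sufficiently large $R$, the cup $\Gamma=\Gamma(R,a,b,c)$ has the following property: each $\pi\in\mathcal P(K)$ has exactly one $\pi^*\in\mathcal P(\Gamma)$ with $T\pi^*=T\pi$. Moreover,*

$$
\pi^*=\int_K\Pi(w,\cdot)\,\pi(dw) \tag{3.1}
$$

*for a weakly continuous Markov kernel $\Pi$ from $K$ to $\Gamma$.*

PROOF. (i) Suppose that $T\nu=0$, and let $\nu_i$ be the restriction of $\nu$ to $\Gamma_i$. We show in turn that $\nu_2$, $\nu_1$ and $\nu_0$ vanish.

Fix $e\in\mathbb S$ and write $\Sigma=sI$ on $\Gamma_0\cup\Gamma_1$. Dividing $L\nu(ze)=0$ by $e^{bz^2/2}$ gives, for $z\in\mathbb C$,

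$$
\int e^{Rz\,e^Tu+tz^2(e^Tu)^2/2}\,d\nu_2=-\int e^{z\,e^Tm-(b-s)z^2/2}\,d(\nu_0+\nu_1). \tag{3.2}
$$

The left side is the Laplace transform of the projection of $G_R\nu_2$ on $e$. It is bounded by $Ce^{R|\operatorname{Re}z|}$ where $\operatorname{Re}z^2\le0$. The right side obeys the same bound where $\operatorname{Re}z^2\ge0$. By the Paley–Wiener–Schwartz theorem, every such projection is supported in $[-R,R]$.

For $p\ge2$ we use Helgason's support theorem [4, Chapter I, Theorem 2.6]. It states that a continuous function decreasing faster than every power of $|x|$, whose integrals vanish over all hyperplanes at distance greater than $r$ from the origin, vanishes for $|x|>r$. Apply it to the convolutions of $G_R\nu_2$ with smooth approximate identities of shrinking support. It follows that $G_R\nu_2=0$ on $\{|x|>R\}$. For $p=1$ this is already known.

For Borel $E\subset\mathbb S$ and $z>0$, let $F_E(z)=\int_{E\times(0,c]}\varphi_t(z)\,d\nu_2$. By (2.5) and continuity,

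$$
F_E(z)=-F_{-E}(z+2R)=F_E(z+4R).
$$

Since $F_E$ tends to zero at infinity, it vanishes identically. But $F_E$ is a Laplace transform in the variable $z^2$, so $\nu_2(E\times\cdot)=0$. Hence $\nu_2=0$.

Next divide $L\nu(ze)=0$ by $e^{az^2/2}$, multiply by a nonzero spherical harmonic $Y(e)$ and integrate over $e$. By the Funk–Hecke formula,

$$
\int e^{Rz\,e^Tu}\,Y(e)\,\sigma(de)=J(z)Y(u),
$$

where $J$ is entire, of exponential type and not identically zero. For $p=1$, take $Y(u)=1$ or $u$, so that $J=2\cosh Rz$ or $2\sinh Rz$. With

$$
\Phi(z)=\int e^{(s-a)z/2}\,Y(u)\,\nu_1(du,ds),
$$

we obtain

$$
J(z)\Phi(z^2)=-\iint e^{z\,e^Tm}\,Y(e)\,\sigma(de)\,d\nu_0.
$$

The right side has exponential type. An entire quotient of functions of exponential type has exponential type [11, Chapter I]. Thus $\Phi$ has order at most $1/2$. It is bounded for $\operatorname{Re}z\le0$, so it is constant by the theorems of Phragmén–Lindelöf and Liouville. Since $s>a$ on $\Gamma_1$, it tends to zero as $z\to-\infty$. Therefore $\Phi=0$ for every $Y$. The products $e^{(s-a)z/2}Y(u)$ span a dense subspace of $C(\mathbb S\times[a,b])$, so $\nu_1=0$.

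Finally, $L\nu_0=0$ says that the Fourier transform of $\nu_0$, as a measure in $m$, vanishes. Hence $\nu_0=0$.

The map $w\mapsto N(\cdot;w)$ is continuous in the sup norm, so $T$ is continuous on the compact space $\mathcal P(\Gamma)$. Being one-to-one, it has a continuous inverse.

(ii) For $w=(m,\Sigma)\in K$, let $g_w=N(\cdot;m,\Sigma-bI)$. Lemma 1 provides one $R_0$ for which all $g_w$ have property $\mathrm M(R_0,c)$. The constants $\gamma$ and $M$ of Lemma 3 can be chosen independently of $w$. So, for all large $R$ and all $w\in K$, there is $\Pi(w,\cdot)\in\mathcal P(\Gamma)$ with

$$
T\Pi(w,\cdot)=g_w*N(\cdot;0,bI)=N(\cdot;w).
$$

By (i), $\Pi(w,\cdot)$ is unique and continuous in $w$. The measure (3.1) therefore satisfies $T\pi^*=T\pi$, and (i) gives its uniqueness. $\square$

**REMARK.** In view of (2.3), Theorem 1 proves that $\mathcal R_p=\mathcal R$. For the map (2.3) it also gives the two conclusions about $\mu$ sought in [2], uniqueness and continuity, without excluding any mixture over $K$. For $p=1$ the cup consists of three sides of a rectangle, and the result is due to [13].

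We now show that $p$ cannot be lowered. The proof uses Gaussian wave packets, a device familiar from the study of global wave front sets [6].

**THEOREM 2.** *Let $K\subset\Theta$ be compact with nonempty interior. There is a dense $G_\delta$ set of measures $\pi\in\mathcal P(K)$ with the following property. If $\nu$ is a finite signed measure with compact support in $\Theta$ and $T\nu=T\pi$, then*

$$
\{\Sigma u:(m,\Sigma)\in\operatorname{supp}\nu\}\supset\{\Sigma u:(m,\Sigma)\in K\}\qquad\text{for every }u\in\mathbb S. \tag{3.3}
$$

*In particular, $\operatorname{supp}\nu$ has positive $p$-dimensional Hausdorff measure, and $T\pi\notin\mathcal R_{p-1}$. Furthermore, (1.2) holds.*

PROOF. Fix $w_0=(m_0,\Sigma_0)\in K$ and $u\in\mathbb S$. Let $Z$ be a standard Gaussian vector. For $t\ge0$, put $\zeta=e^{i\pi/4}(tu+Z)$ and

$$
H_t(m,\Sigma)=\mathbb E\exp\{\zeta^Tm+\tfrac12\zeta^T(\Sigma-\Sigma_0)\zeta\}. \tag{3.4}
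$$

The quadratic term is purely imaginary, so Fubini's theorem applies and gives

$$
\int H_t\,d\nu=\mathbb E\big[e^{-\zeta^T\Sigma_0\zeta/2}\,L\nu(\zeta)\big].
$$

This quantity depends only on $T\nu$.

With $Q=\Sigma-\Sigma_0$ and $z=tu+e^{i\pi/4}m$, the Gaussian integral (3.4) equals

$$
\det(I-iQ)^{-1/2}\exp\{\tfrac12z^T(I-iQ)^{-1}z-\tfrac12t^2\}.
$$

The real part of $(I-iQ)^{-1}$ is $(I+Q^2)^{-1}$. Hence, uniformly on compact subsets of $\Theta$,

$$
\log|H_t(m,\Sigma)|=-\tfrac12t^2\,\big|(I+Q^2)^{-1/2}Qu\big|^2+O(1+t). \tag{3.5}
$$

Consider the closed sets

$$
E_j=\Big\{\pi\in\mathcal P(K):\Big|\int H_t\,d\pi\Big|\le je^{-t^2/j}\ \text{ for all }t\ge0\Big\},\qquad j=1,2,\dots.
$$

By (3.5), $|H_t(w_0)|\ge e^{-C(1+t)}$. So if $\pi\in E_j$, then $(1-\varepsilon)\pi+\varepsilon\delta_{w_0}\notin E_j$ for $0<\varepsilon<1$. Each $E_j$ is therefore nowhere dense. On the other hand, suppose that $T\nu=T\pi$ and that $\Sigma u\ne\Sigma_0u$ throughout $\operatorname{supp}\nu$. Then (3.5) and compactness put $\pi$ in some $E_j$.

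Let $(w_0,u)$ run through a countable dense subset of $K\times\mathbb S$, and remove all the corresponding sets $E_j$. By Baire's theorem, a dense $G_\delta$ remains. For $\pi$ in this set and each of the countably many pairs, $\operatorname{supp}\nu$ contains a point with $\Sigma u=\Sigma_0u$. Compactness of $\operatorname{supp}\nu$ extends this to all pairs, which proves (3.3).

The right side of (3.3) has interior points in $\mathbb R^p$, and the left side is a Lipschitz image of $\operatorname{supp}\nu$. So $\operatorname{supp}\nu$ has positive $p$-dimensional Hausdorff measure. It cannot lie in a $C^1$ image of a compact subset of $\mathbb R^{p-1}$.

Finally, let $1\le n\le p$. Applying Theorem 1 and what we have just proved in $\mathbb R^n$, we find a density there that can be represented with $n$ latent variables but not with $n-1$. Multiply it by a standard Gaussian density in the other $p-n$ coordinates. The product lies in $\mathcal R_n$. It does not lie in $\mathcal R_{n-1}$, because taking a marginal preserves the form (1.1) and the latent dimension. $\square$

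The cup of Theorem 1 may be large. If uniqueness is not required, the reduction can be made local, in the manner of the deformation theorem for currents [3].

**THEOREM 3.** *Let $K\subset\Theta$ be compact and let $\varepsilon>0$. There are a finite union $D$ of disjoint closed balls in $\mathbb R^p$, a $C^\infty$ map $\lambda:D\to\Theta$ and a Markov kernel $\Pi_\varepsilon$ from $K$ to $\lambda(D)$ such that, for every $w\in K$,*

$$
T\Pi_\varepsilon(w,\cdot)=N(\cdot;w),\qquad \Pi_\varepsilon\big(w,\{w':|w'-w|\le\varepsilon\}\big)=1.
$$

*Thus every $\pi\in\mathcal P(K)$ can be transported onto $\lambda(D)$, moving no mass by more than $\varepsilon$, without changing $T\pi$.*

PROOF. Apply Theorem 1 to $K_0=\{|m|\le1,\ 3I\le\Sigma\le5I\}$ with $(a,b,c)=(1,2,3)$. This gives a cup $\Gamma$ and a kernel $\Pi$. For $w_0=(m_0,\Sigma_0)\in K$ and $\delta>0$ with $4\delta^2I<\Sigma_0$, define

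$$
\Psi(m,\Sigma)=\big(m_0+\delta m,\ \Sigma_0+\delta^2(\Sigma-4I)\big).
$$

This is the effect on Gaussian parameters of the operation $X\mapsto m_0+\delta X+Z$, where $Z$ is an independent centered Gaussian vector with covariance $\Sigma_0-4\delta^2I$. Hence $\Psi$ preserves identities between mixtures, and the image of $\Pi(w,\cdot)$ under $\Psi$ represents $N(\cdot;\Psi(w))$.

The set $\Psi(K_0)$ is a neighborhood of $w_0$. For small $\delta$, the set $\Psi(K_0\cup\Gamma)$ has diameter less than $\varepsilon$. Cover $K$ by finitely many such neighborhoods, and for each point use the first one containing it. Parametrize the corresponding sets $\Psi(\Gamma)$ on disjoint balls by means of (2.3). $\square$

The same lemmas describe $\mathcal R$ without reference to mixing distributions.

**THEOREM 4.** *A probability density $f$ on $\mathbb R^p$ belongs to $\mathcal R$ if and only if there are $b,R>0$ such that:*

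(i) *$f=g*N(\cdot;0,bI)$, where $g$ is a continuous, strictly positive density with Gaussian decay;*

(ii) *for every $u\in\mathbb S$, the function $s\mapsto A_u(\sqrt s)$ defined from $g$ by (2.6) is completely monotone on $(0,\infty)$.*

PROOF. Let $f=T\pi$, and choose $b$ so that $bI<\Sigma$ on $\operatorname{supp}\pi$. Then $g=\int N(\cdot;m,\Sigma-bI)\,d\pi$ satisfies (i). By Lemma 1, for large $R$ all its components have property $\mathrm M(R,c)$ with a common $c$, and so they satisfy (ii). Since (2.6) is linear in $g$ and converges uniformly over the components, $g$ satisfies (ii).

Conversely, Bernstein's theorem gives $A_u(\sqrt s)=\int e^{-s\ell}\,\theta_u(d\ell)$ with $\theta_u\ge0$ on $[0,\infty)$. The bound $A_u(\sqrt s)\le C'e^{-\delta s/2}$ forces $\theta_u$ to be carried by $[\delta/2,\infty)$. The substitution $\ell=1/(2t)$ shows that $g$ has property $\mathrm M(R,1/\delta)$. Lemma 3 now gives $f\in\mathcal R$. $\square$

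**REMARK.** The criterion recognizes mixtures that are not presented as such. Let $P$ be a strictly positive polynomial whose part of highest degree is positive on $\mathbb S$. Then the density $f$ proportional to $P\,N(\cdot;m,\Sigma)$ belongs to $\mathcal R$.

To see this, absorb the normalizing constant into $P$ and write $f=Q(\partial)N(\cdot;m,\Sigma)$ with $\deg Q=\deg P$. Then $f=g*N(\cdot;0,bI)$ with

$$
g=Q(\partial)N(\cdot;m,\Sigma-bI)=P_b\,N(\cdot;m,\Sigma-bI).
$$

The polynomial $P_b$ has degree at most $\deg P$, and its coefficients tend to those of $P$ as $b\downarrow0$. Since $P\ge\delta(1+|x|)^{\deg P}$ for some $\delta>0$, the polynomial $P_b$ inherits both positivity properties for small $b$. Thus (i) holds, and Lemma 1 gives (ii).

**4. Additional results.**

(a) *The dimension $p$ is the only one with both properties.* Let $\lambda$ be $C^\infty$ on a closed ball in $\mathbb R^n$. The scores $\partial_{y_j}\log N(x;\lambda(y))$ are polynomials in the $p$ coordinates of $x$. If $n>p$, Proposition 2 of [10] therefore provides a nontrivial linear differential equation in $y$ satisfied by $N(x;\lambda(y))$ for all $x$. Theorem 1 of [10] then shows that $\mu$ is not identifiable. If $n<p$, our Theorem 2 shows that $\lambda$ cannot represent all mixtures over a compact set with interior points. So such a family can be identifiable and represent all those mixtures only if $n=p$, and (2.3) does both.

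Some smoothness is needed in the case $n>p$. By Kolmogorov's superposition theorem [9], there are continuous $\phi_1,\dots,\phi_{2n+1}$ on $[0,1]^n$ such that every continuous function is a sum $\sum h_j\circ\phi_j$ with continuous $h_j$. Suppose that $2n+1\le p(p+1)/2$, which allows $n=p+1$ when $p\ge5$. Choose unit vectors $u_j$ and symmetric matrices $E_i$ with $u_j^TE_iu_j=\delta_{ij}$, and for small $\varepsilon>0$ put

$$
\lambda(y)=\Big(0,\ I+\varepsilon\sum_i\phi_i(y)E_i\Big).
$$

The projection of $f$ on $u_j$ is a univariate scale mixture, so it determines the law of $\phi_j$ under $\mu$. These laws together determine $\mu$.

(b) *The role of the means.* No reduction of dimension is possible in general if all components must be centered. In (3.4), take $t=0$ and $m=0$, and replace $Z$ by $\sqrt s\,Z$. For centered $\nu$, this shows that $T\nu$ determines

$$
\int\det\big(I-is(\Sigma-\Sigma_0)\big)^{-1/2}\,d\nu .
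$$

As $s\to\infty$, this integral tends to the mass of $\nu$ at $\Sigma_0$. Consequently a centered mixture whose atoms are dense in an open set of covariance matrices needs $p(p+1)/2$ latent variables among representations (1.1) with $m\equiv0$. By Theorem 3, allowing means of length at most $\varepsilon$ lowers this number to at most $p$.

(c) *Two conditionally Gaussian descriptions.* Suppose that $X$ is Gaussian given $Y_1$ and also given $Y_2$, with conditional parameters $\lambda_i(Y_i)$ in a compact set $K$. It was asserted in [2] that, under regularity conditions, $Y_1$ and $Y_2$ have the same law. What holds in general is that the two descriptions have a common refinement on a cup. The pairs $(X,Y_1)$ and $(X,Y_2)$ can be realized together with a variable $Y\in\Gamma$ so that the conditional density of $X$ given $(Y,Y_1,Y_2)$ is $N(\cdot;Y)$.

Indeed, draw $Y$ from $\Pi(\lambda_i(Y_i),\cdot)$. By Theorem 1, its law is the same for $i=1,2$. Glue the two joint laws along $Y$, and then draw $X$ from $N(\cdot;Y)$. The conditional density of $X$ given $Y_i$ is $T\Pi(\lambda_i(Y_i),\cdot)=N(\cdot;\lambda_i(Y_i))$, as required.

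(d) *A Dirichlet problem.* Finite linear combinations $H$ of the functions $w\mapsto N(x;w)$ solve the system $\partial H/\partial\Sigma=\frac12\nabla_m^2H$, which is overdetermined for $p\ge2$. By Theorem 1(ii), they satisfy the maximum principle $\max_KH\le\max_\Gamma H$. By Theorem 1(i) and the Hahn–Banach theorem, they are dense in $C(\Gamma)$. Every $\psi\in C(\Gamma)$ therefore has exactly one extension to $K\cup\Gamma$ that is a uniform limit of such solutions. On $K$ it equals $\int\psi(w')\,\Pi(w,dw')$. In this sense $\Pi$ is a positive Poisson kernel for the system, with arbitrary continuous data on a set of dimension $p$.

**5. Concluding remarks.** For compactly supported Gaussian mixtures on $\mathbb R^p$, the class of densities (1.1) grows strictly with $n$ up to $n=p$ and then stops growing. At that dimension the cup gives an identifiable representative of every mixture over a given compact set. The representative depends on the chosen cup and need not be the mixing distribution that produced the data. By Theorem 3, even the knowledge of that distribution up to an arbitrarily small displacement cannot establish a latent dimension above $p$.

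We have not determined the least admissible radius $R$ in Theorem 1. Nor do we know whether a map $\lambda$ of class exactly $C^1$, on a ball of dimension greater than $p$, can be identifiable when $p\ge2$. By Section 4(a), a $C^\infty$ map cannot, while a continuous one can for $p\ge5$. This question is close to the problem of superpositions with smooth inner functions [7], [8].
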